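# Near-Optimal Kriging Designs Without Extra Observations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian Processes; Minimax Kriging; Observation Selection; Column Subset Selection; Effective Resistance

## Abstract

When a Gaussian field is monitored with $k$ sensors, the usual goal is to make the maximum or the average posterior variance small. Guarantees based on submodularity either control only the *reduction* in variance or exceed the budget by a logarithmic factor. We ask what can be guaranteed for the variance itself when the budget is firm.

We first prove that submodularity does not help. Even when every variance reduction is submodular, it is NP-hard to approximate the maximum variance within $k^{2-\eta}$, or the average within $k^{1-\eta}$, and both exponents are optimal. We then show that both factors drop to $2+\varepsilon$ for *walk-summable* models, which include all Gaussian free fields and all attractive Gaussian Markov random fields.

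For the average, $k$ point observations come within a factor 2 even of the best $k$ arbitrary linear measurements, and this constant is sharp. It follows from an exact formula, valid for every covariance, for the worst gap between column selection and principal components. Finally, we obtain constant factors, still with no budget violation, for noisy sensors, non-uniform costs, and both objectives at once.

## 1 Introduction

In environmental monitoring, in learning on graphs, and in the control of networks, a few coordinates of a Gaussian vector are observed in order to predict all the others. A selection is judged by the posterior variance it leaves, either on average or at the worst location. The worst-case version is known as minimax kriging.

Krause et al. (2008) treat minimax kriging as the problem of maximizing the minimum of several submodular functions. They show that this abstract problem cannot be approximated within its budget, and their SATURATE algorithm reaches the optimal value with a logarithmically larger one. In practice the number of sensors is often fixed. Their own experiments run SATURATE with exactly $k$ sensors, where its guarantee does not apply. This leaves the underlying question open: can one efficiently place $k$ sensors that predict almost as well as the best $k$?

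We show that the answer depends on a property other than submodularity. In particular:

- We prove that under submodularity alone, the best efficient approximation factors are $k^{2}$ for the maximum and $k$ for the average, up to a factor $k^{\eta}$.
- For walk-summable models, we approximate the maximum variance within $2+\varepsilon$ using exactly $k$ observations.
- For the same models, we prove that $k$ observations leave at most twice the average variance left by the top $k$ principal components. For general covariances the sharp factor is $k+1$. Both bounds are cases of one exact formula.
- We obtain constant factors for noisy sensors, non-uniform costs and thresholds, and combined worst-case and average-case requirements.

Section 2 states the problem, and Section 3 shows that it is hard under submodularity. Section 4 presents the two algorithms, and Section 5 examines how far their guarantees can be improved. Section 6 gives examples and Section 7 extensions. Section 8 reviews related work and Section 9 concludes. The proofs are collected in the Appendix.

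## 2 Kriging on a Fixed Budget

We first define the objectives (Section 2.1) and then the class of models (Section 2.2).

### 2.1 Maximum and Average Variance

Let $X=(X_s)_{s\in V}$ be a centered Gaussian vector on $n$ locations, with positive definite covariance $\Sigma$ and precision $\Theta=\Sigma^{-1}$. Write $\sigma^2_{s|A}=\operatorname{Var}(X_s\mid X_A)$. Thus $\sigma_{s|A}$ is the $L^2$ distance from $X_s$ to the span of $X_A$. Given weights $w_s>0$ and a budget $1\le k<n$, we want to minimize

$$\mathrm{err}_{\max}(A)=\max_s w_s\sigma^2_{s|A}\qquad\text{or}\qquad \mathrm{err}_{\rm sum}(A)=\sum_s w_s\sigma^2_{s|A}$$

subject to $|A|\le k$.

The variance reduction at $s$ is $F_s(A)=\sigma^2_{s|\emptyset}-\sigma^2_{s|A}$. When the $F_s$ are submodular, greedy selection obtains a $1-1/e$ fraction of the best total reduction (Nemhauser et al., 1978). That bound says little about the error when a good design removes most of the prior variance.

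We abbreviate $A\cup\{s\}$ and $A\setminus\{s\}$ to $A+s$ and $A-s$. For $P\subseteq V$, let $\Theta^P=(\Sigma_{PP})^{-1}$, which is the Schur complement of $\Theta$ onto $P$. When $P$ is clear from the context, the leave-one-out variance of $p\in P$ is written

$$\Delta_p=\sigma^2_{p|P-p}=1/\Theta^P_{pp}.$$

### 2.2 Walk-Summable Models

**Definition 1** *Let $\bar\Theta$ have diagonal entries $\Theta_{ss}$ and off-diagonal entries $-|\Theta_{st}|$. The model is* attractive *if $\bar\Theta=\Theta$. It is* walk-summable *(Malioutov et al., 2006) if $\bar\Theta$ is positive definite.*

Attractive models are the main class for which the $F_s$ are known to be submodular (Mahalanabis and Štefankovič, 2012; Ma et al., 2012). Walk-summable models form a larger class, which also contains every strictly diagonally dominant precision matrix. We assume nothing about sparsity, dimension or condition number.

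## 3 Hardness of Fixed-Budget Kriging

Greedy selection fails already on four locations. Let $X_0\sim N(0,2)$, and let $X_1,X_2,X_3$ be $X_0$ plus independent $N(0,1)$ terms. This model is attractive. Take $k=3$, a small weight $w_0$, and $w_1=w_2=w_3=1$.

Observing location 0 leaves variance 1 at each of the other three. Observing location 1 leaves variance $5/3$ at locations 2 and 3. For either objective, greedy therefore starts with location 0 and ends with error 1. The set $\{1,2,3\}$ has error $2w_0/7$, so the ratio is unbounded.

One might hope that a better algorithm could exploit submodularity. Our first result rules this out.

**Theorem 2** *Fix $\eta>0$. It is NP-hard to approximate $\min_{|A|\le k}\mathrm{err}_{\max}(A)$ within $k^{2-\eta}$, and NP-hard to approximate $\min_{|A|\le k}\mathrm{err}_{\rm sum}(A)$ within $k^{1-\eta}$. Both statements hold with unit weights, on covariances for which every $F_s$ is submodular.*

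The algorithms below achieve factors $O(k^2)$ and $k+1$ for *all* covariances. So both exponents are optimal, and submodularity improves neither. The hard instances are very ill-conditioned, which submodularity does not prevent.

## 4 The Exchange and Sampling Algorithms

Both algorithms are of a familiar kind (Section 8). Our contribution is their analysis.

### 4.1 Minimizing the Maximum Variance

In the $k$-center problem, $k+1$ well-separated points certify a lower bound, because each needs its own center. Kriging is different: many distant sensors can together predict a location well. The next lemma limits this effect.

**Lemma 3** *Let the model be walk-summable and let $P\subseteq V$. One can compute in polynomial time pairwise disjoint* cells *$V_p\subseteq V$, with $V_p\cap P=\{p\}$, such that for all $p\in P$ and $O\subseteq V$,*

$$\sigma^2_{p\,|\,O\cup(P-p)}\ \ge\ \tfrac12\,\sigma^2_{p\,|\,(O\cap V_p)\cup(P-p)}.$$

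So once $P-p$ is known, all sensors outside the cell of $p$ together can at most halve its variance. If $|P|=k+1$, every set of $k$ sensors misses a cell, and hence has maximum error at least $\frac12\min_p w_p\Delta_p$. Algorithm 1 searches for a placement that matches this lower bound.

> **EXCHANGE** $(\Sigma,w,k,\varepsilon)$
> 1. Build $A$ from $\emptyset$ by adding, $k$ times, the location with the largest $w_s\sigma^2_{s|A}$.
> 2. Let $s$ maximize $w_s\sigma^2_{s|A}$. Put $P=A+s$, and let $p\in P$ minimize $w_p\Delta_p$.
> 3. If $w_s\sigma^2_{s|A}\le(1+\varepsilon)w_p\Delta_p$, return $A$. Otherwise set $A\leftarrow P-p$ and go to step 2.
>
> Algorithm 1: The exchange algorithm.

**Theorem 4** *For $0<\varepsilon\le1$, EXCHANGE stops after $O(\varepsilon^{-1}k\log k)$ exchanges. For every walk-summable model it returns a set $A$ with $|A|=k$ and*

$$\mathrm{err}_{\max}(A)\le 2(1+\varepsilon)\min_{|O|\le k}\mathrm{err}_{\max}(O).$$

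*For an arbitrary covariance, the same bound holds with $(k+1)^2$ in place of 2.*

### 4.2 Minimizing the Average Variance

For the average we use a stronger benchmark. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the weighted covariance $(\sqrt{w_sw_t}\,\Sigma_{st})_{s,t}$, and put $\mathrm{tail}_k=\sum_{i>k}\lambda_i$.

Let $Y=(Y_1,\dots,Y_k)$ be any variables that are jointly Gaussian with $X$. Conditioning on $Y$ subtracts a matrix of rank at most $k$ from the covariance. By Weyl's inequalities,

$$\sum_s w_s\operatorname{Var}(X_s\mid Y)\ \ge\ \mathrm{tail}_k. \tag{4.1}$$

The top $k$ principal components attain this bound, but each of them may involve all $n$ locations.

The cost of using point observations instead is governed by subsets of just $k+1$ locations. With $D_P$ the diagonal part of $\Theta^P$, define

$$\kappa_k(\Sigma)=\max_{|P|=k+1}\ \lambda_{\max}\big(D_P^{-1/2}\,\Theta^P D_P^{-1/2}\big).$$

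This number does not change when the variables are rescaled.

> **SAMPLE** $(\Sigma,w,k)$
> 1. Let the columns of $U\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.
> 2. Return a $k$-set $A$ with probability $\det(U_A)^2$, where $U_A$ consists of the rows in $A$.
>
> Algorithm 2: Determinantal sampling from the principal components.

Step 2 takes polynomial time (Hough et al., 2006).

**Theorem 5** *For every covariance and all weights, SAMPLE satisfies*

$$\mathbb E\,[\mathrm{err}_{\rm sum}(A)]\ \le\ \kappa_k(\Sigma)\cdot\mathrm{tail}_k.$$

*Moreover, $\kappa_k(\Sigma)\le k+1$ always, and $\kappa_k(\Sigma)\le2$ for every walk-summable model.*

By (4.1), SAMPLE is a 2-approximation in expectation on walk-summable models. Markov's inequality, applied to $\mathrm{err}_{\rm sum}(A)-\mathrm{tail}_k$, shows that at most $1+1/\varepsilon$ trials are needed in expectation to reach error $(2+\varepsilon)\,\mathrm{tail}_k$. Success can be checked directly.

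## 5 Tightness of the Guarantees

The factor in Theorem 5 is exact for every covariance, and the factor in Theorem 4 cannot be brought close to 1.

**Theorem 6**

*(a) For every $\Sigma$ and $k$ there are $k+1$ locations, and weights on them, such that in the model restricted to these locations every $k$-set has $\mathrm{err}_{\rm sum}=\kappa_k(\Sigma)\cdot\mathrm{tail}_k$.*

*(b) For every $k$ and $\varepsilon>0$ there is an attractive model in which every $k$-set has $\mathrm{err}_{\rm sum}\ge(2-\varepsilon)\,\mathrm{tail}_k$.*

*(c) For attractive models with unit weights, it is NP-hard to approximate $\min_{|A|\le k}\mathrm{err}_{\max}(A)$ within any factor below $49/40$.*

Restricting a model to fewer locations cannot increase $\kappa_k$. Hence $\kappa_k(\Sigma)$ *equals* the largest ratio between the best $k$ observations and the best $k$ linear measurements, over all restrictions of the model and all weights.

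## 6 Examples

### 6.1 Markov Random Fields

Conditional autoregressions with nonnegative interactions (Besag, 1974) are attractive. So are the Gaussian fields used for learning on graphs (Zhu et al., 2003). Every Gaussian tree model becomes attractive after some variables are negated, and is therefore walk-summable. Walk-summability survives marginalization (Appendix A.2), so these models may also have hidden variables.

### 6.2 Effective Resistance and Leader Selection

In a connected weighted graph, let $R_{\rm eff}(s,A)$ be the effective resistance between a vertex $s$ and a set $A$. Minimizing $\sum_s R_{\rm eff}(s,A)$ is the leader selection problem for noisy consensus (Clark et al., 2014). It is also the problem of finding the most central group under current-flow closeness (Li et al., 2019). The spectrum of the graph determines the optimum up to a factor 2.

**Corollary 7** *Let $0=\mu_1<\mu_2\le\dots\le\mu_n$ be the Laplacian eigenvalues of a connected weighted graph. For all $1\le k<n$,*

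$$\sum_{i>k}\frac1{\mu_i}\ \le\ \min_{|A|=k}\sum_s R_{\rm eff}(s,A)\ \le\ 2\sum_{i>k}\frac1{\mu_i}.$$

### 6.3 Column Subset Selection

Suppose $\Sigma$ is the Gram matrix of the columns of a matrix, and the weights are 1. Then $\mathrm{err}_{\rm sum}(A)$ is the squared Frobenius error of projecting onto the columns in $A$. Theorem 5 refines the classical factor $k+1$ to $\kappa_k$. Theorem 2 shows that a factor close to $k$ is unavoidable for efficient algorithms, even when they are compared only with the best $k$ columns.

## 7 Extensions

### 7.1 Randomized Placements

Since Theorem 5 holds for all weights, one random placement can imitate given linear measurements at every location at once.

**Corollary 8** *Let the model be walk-summable, and let $Y$ consist of $k$ linear measurements of $X$. There is a distribution over $k$-sets $A$ such that $\mathbb E\,\sigma^2_{s|A}\le2\operatorname{Var}(X_s\mid Y)$ for every $s$.*

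### 7.2 Noise, Costs, and Simultaneous Guarantees

Now let each location have a positive integer cost $g(s)$, let $g(A)=\sum_{s\in A}g(s)$, and let $B$ be the budget. A cost above $B$ marks a location that cannot be observed.

A noisy sensor at $s$ is modeled by a new variable $X_s+N(0,\nu)$. This adds $(y-x_s)^2/\nu$ to the quadratic forms of both $\Theta$ and $\bar\Theta$, so the model stays walk-summable. One location may carry several sensors, with different prices and independent noise.

**Theorem 9** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following guarantee. The input is a rational walk-summable model, costs $g$, a budget $B$, thresholds $c_s>0$, weights $w_s\ge0$, and a number $W>0$. Suppose some set $O$ satisfies*

$$g(O)\le B,\qquad \sigma^2_{s|O}\le c_s\ \text{ for all }s,\qquad \sum_s w_s\sigma^2_{s|O}\le W.$$

*Then the algorithm returns a set $A$ with*

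$$g(A)\le B,\qquad \sigma^2_{s|A}\le Cc_s\ \text{ for all }s,\qquad \sum_s w_s\sigma^2_{s|A}\le CW.$$

Thus every point of the tradeoff between worst-case and average-case error can be matched up to a constant, within the budget. Our proof gives $C=14{,}000$. We have not optimized this value, and the result is qualitative.

The algorithm uses Lemma 3 to split the problem into one single-target problem per cell. A linear program then divides the budget among the cells.

## 8 Related Work

### 8.1 Submodular Observation Selection

Krause et al. (2008) give the bicriterion guarantee for minimax kriging described above. They also study the thresholds, costs and tradeoffs of Section 7.2, in each case with an enlarged budget. Their application rests on conditions for submodularity due to Das and Kempe (2008). A recent preprint (arXiv:2612.10331) shows that a sign pattern of $\Theta$ guarantees diminishing returns exactly when it can be made attractive by negating variables.

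For Gaussian free fields, Mahalanabis and Štefankovič (2012) prove NP-hardness and give approximation schemes for bounded treewidth. They also state a factor $e/(e-1)$ for the greedy error, citing Nemhauser et al. (1978). That theorem bounds the reduction rather than the error. The example in Section 3, with locations 1, 2 and 3 each replaced by many tightly coupled copies, shows that greedy has no such guarantee.

Clark et al. (2014) and Li et al. (2019) bound the reduction achieved by greedy selection. Another recent preprint (arXiv:2612.12105) considers the sum and maximum resistance objectives in connection with column subset selection. We know of no earlier valid constant factor for either error on general graphs with exactly $k$ observations.

### 8.2 Column Subset Selection

Deshpande et al. (2006) prove the factor $k+1$ by volume sampling and show that it is sharp for general matrices. Deshpande and Rademacher (2010) attain it deterministically. Guruswami and Sinop (2012) obtain $(r+1)/(r+1-k)$ with $r\ge k$ columns, which is a constant only when the budget grows by a constant factor.

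The distribution in SAMPLE was proposed for column selection by Belhadji et al. (2020). Cortinovis and Kressner (2024) prove the factor $k+1$ for it. Our proof double counts minors, as in volume sampling and its dual form (Avron and Boutsidis, 2013). The new step is a comparison with a rank-one Schur complement.

EXCHANGE is a local search for maximum volume (Gu and Eisenstat, 1996). Its general bound $(k+1)^2$ is of the classical type in Goreinov and Tyrtyshnikov (2001). The earlier hardness results known to us are NP-completeness (Shitov, 2021) and the absence of an approximation scheme under the Unique Games Conjecture (Çivril, 2014).

### 8.3 Facility Location and Walk Expansions

The certificate in Section 4.1 is modeled on the $k$-center argument of Gonzalez (1985). The proof of Theorem 9 borrows the outline of $k$-median rounding from Charikar et al. (2002), the pruning of costly options from Kumar (2012), and the round-or-cut use of the ellipsoid method from Carr et al. (2000). The clustering analyses serve each client from one nearby facility, so they do not apply directly to kriging.

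The walk expansion is standard (Malioutov et al., 2006). Kelner et al. (2020) use diagonal dominance to control conditional variances when learning walk-summable models.

## 9 Conclusions

On a firm budget, submodular variance reduction leaves kriging almost as hard to approximate as it is for arbitrary covariances. Walk-summability lowers the factors from $k^2$ and $k$ to $2+\varepsilon$. It also permits constant factors with noise, costs and combined objectives.

Three questions remain open. The best efficient factor for the maximum variance lies between $49/40$ and 2. The constant in Theorem 9 is probably far from optimal. Finally, smooth spatial kernels are generally not walk-summable. A bound on $\kappa_k$ for Matérn kernels, uniform over point sets, would extend the constant factor for the average to them.

## A Proofs

### A.1 Theorem 2

We first build a linear system whose sparse solutions are hard to make small. We then realize these solutions as kriging errors.

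**The linear system.** It is NP-complete to decide whether a simple digraph on $N$ vertices has a directed Hamiltonian path from a given root (Garey and Johnson, 1979). We may assume that the digraph is weakly connected and that its edge set $E$ has $|E|\ge N$. Put $T=N(N-1)/2$ and $t=N^c$, for a large constant integer $c$.

Introduce variables $z_{i,e}$ for $i\le t$ and $e\in E$, and one more variable $z_0$. In each of the $t$ copies, require net inflow 1 at every non-root vertex. Require also

$$z_0+\sum_{i,e}z_{i,e}=tT.$$

Write this system as $\Gamma z=\beta$. It has $n=t|E|+1$ variables and $\ell=t(N-1)+1$ independent equations. Set $k=n-\ell\le tN^2$.

Suppose a Hamiltonian path exists. Its edges in all copies, together with $z_0$, index a column basis $Z^*$ of $\Gamma$. The solution $z^*$ supported on $Z^*$ has flows $N-1,\dots,1$ along each path and $z^*_0=0$. So $\|z^*\|_\infty\le N-1$.

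If no such path exists, we claim that

$$|\operatorname{supp}z|\le\ell\ \text{ and }\ \|\Gamma z-\beta\|_\infty\le\frac1{4N^2}\quad\Longrightarrow\quad\|z\|_\infty\ge\frac t{2N^2}. \tag{A.1}$$

Every non-root vertex has positive net inflow, so in each copy the support connects all vertices to the root, ignoring directions. By counting edges, it is a spanning tree in at least $t-1$ copies.

On a tree, the exact flow on an edge is plus or minus the size of the subtree below it. These flows sum to at most the sum of the depths, which is at most $T$. Equality would require a directed Hamiltonian path, so they sum to at most $T-1$. The allowed error changes this sum by at most $1/4$.

The remaining copy and $z_0$ have at most $N^2$ variables in total. The last equation therefore gives

$$tT-\tfrac14\le(t-1)(T-\tfrac34)+N^2\|z\|_\infty,$$

which implies (A.1).

**General position.** Let $U$ be a rational basis of $\ker\Gamma$, and let $\Gamma z^\circ=\beta$. Number the variables $1,\dots,n$, and let $G=(s^{j-1})_{s,j\le n}$ be the Vandermonde matrix. Define the $n\times n$ matrix

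$$\Phi=[\,U\mid z^\circ\mid0\,]+\delta G,$$

with columns $\phi_1,\dots,\phi_n$.

For $|A|=j$, the minor $\det\Phi_{A,[j]}$ is a polynomial in $\delta$ with nonzero leading coefficient. Its coefficients have polynomial bit length. So all these minors are nonzero when $\delta=2^{-q}$ and $q$ is a sufficiently large polynomial in $n$.

For $|A|=j<n$, let $z^A$ be the unique vector in $\phi_{j+1}+\operatorname{span}(\phi_1,\dots,\phi_j)$ that vanishes on $A$. For $s\notin A$,

$$|z^A_s|=|\det\Phi_{A+s,[j+1]}|\,/\,|\det\Phi_{A,[j]}|.$$

Nonzero singular values of rational matrices of polynomial size are at least $2^{-\mathrm{poly}(n)}$. After increasing the polynomial $q$, we therefore have two further facts.

- Suppose there is a Hamiltonian path, and let $A^*$ be the complement of $Z^*$. No nonzero kernel vector is supported on a basis, so $U_{A^*}$ is invertible. Hence $\|z^{A^*}-z^*\|_\infty\le1$, and $\|z^{A^*}\|_\infty\le N$.
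- Suppose there is none, and let $|A|=k$. If $\|z^A\|_\infty\le t$, then the coefficients of $\phi_1,\dots,\phi_k$ in $z^A$ are at most $2^{\mathrm{poly}(n)}$, uniformly in small $\delta$. Thus $\|\Gamma z^A-\beta\|_\infty\le\delta\,2^{\mathrm{poly}(n)}\le1/(4N^2)$, and (A.1) applies. In either case $\|z^A\|_\infty\ge t/(2N^2)$.

**The Gaussian model.** Let $H=2^{\mathrm{poly}(n)}$ bound the absolute values of all minors of $\Phi$ and of the reciprocals of the minors $\det\Phi_{A,[j]}$. Put $\tau=2^{-n}H^{-4}$, and let

$$X=\sum_j\tau^j\xi_j\phi_j$$

with independent standard normal $\xi_j$. Its covariance is positive definite and has polynomial bit length. By the Cauchy–Binet formula, for $|A|=j$,

$$\det\Sigma_{AA}=\tau^{j(j+1)}(\det\Phi_{A,[j]})^2(1+\theta_A),\qquad0\le\theta_A\le2^nH^4\tau^2\le1.$$

For $s\notin A$ we have $\sigma^2_{s|A}=\det\Sigma_{A+s,A+s}/\det\Sigma_{AA}$. Therefore

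$$\tfrac12\tau^{2j+2}(z^A_s)^2\ \le\ \sigma^2_{s|A}\ \le\ 2\tau^{2j+2}(z^A_s)^2. \tag{A.2}$$

Let $s\notin A$. Since $H^{-2}\le|z^A_s|\le H^2$ and $\tau^2\le1/(8H^8)$, every proper superset $A'$ of $A$ has $\sigma^2_{s|A'}\le\frac12\sigma^2_{s|A}$. So for $v\notin A'$,

$$F_s(A+v)-F_s(A)\ \ge\ \tfrac12\sigma^2_{s|A}\ \ge\ \sigma^2_{s|A'}\ \ge\ F_s(A'+v)-F_s(A').$$

For $s\in A$ both differences vanish. Thus every $F_s$ is submodular.

Finally, measure errors in units of $\tau^{2k+2}$ and apply (A.2). With a Hamiltonian path, $\mathrm{err}_{\max}(A^*)\le2N^2$ and $\mathrm{err}_{\rm sum}(A^*)\le2tN^3$. Without one, both errors are at least $t^2/(8N^4)$ for every $k$-set. The two gaps are $t^2/(16N^6)$ and $t/(16N^7)$. For $c$ large in terms of $\eta$, they exceed $k^{2-\eta}$ and $k^{1-\eta}$. ∎

### A.2 Walks, and Lemma 3

Let the model be walk-summable. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $d=\bar\Theta^{-1}\mathbf 1$ is positive. Replacing $X_s$ by $X_s/d_s$ makes the precision strictly diagonally dominant. Weights and thresholds absorb this rescaling, so we assume

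$$\Theta_{ss}>\sum_{t\ne s}|\Theta_{st}|\quad\text{for all }s.$$

Consider the walk that moves from $v$ to $u\ne v$ with probability $|\Theta_{vu}|/\Theta_{vv}$, and dies with the remaining probability. A step has the sign of $-\Theta_{vu}$, and a trajectory has the product of the signs of its steps.

For $p\in P$, let $\alpha^P(v,p)$ be the probability that the walk from $v$ visits $P$ at a positive time and first does so at $p$. Let $a^P(v,p)$ be the same sum over trajectories, with each counted with its sign. We use three facts:

- $|a^P(v,p)|\le\alpha^P(v,p)$ and $\sum_{p\in P}\alpha^P(v,p)<1$.
- $\alpha^{P'}(v,p)\le\alpha^P(v,p)$ whenever $p\in P\subseteq P'$.
- $b_{pq}:=\Theta_{pp}\,\alpha^P(p,q)$ is symmetric in $p$ and $q$, by reversing trajectories.

Put $Y=V\setminus P$. Expanding $\Theta_{YY}^{-1}$ as a Neumann series in the Schur complement and regression formulas gives

$$\Theta^P_{pq}=\Theta_{pp}\big(\mathbf 1_{p=q}-a^P(p,q)\big),\qquad \mathbb E[X_s\mid X_P]=\sum_{p\in P}a^P(s,p)X_p\quad(s\notin P). \tag{A.3}$$

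The same formulas for $\bar\Theta$ give $\alpha^P$, so all these quantities are computable in polynomial time. It follows that

$$\sum_{q\in P-p}|\Theta^P_{pq}|\ \le\ \sum_{q\in P-p}b_{pq}\ <\ \Theta_{pp}\big(1-\alpha^P(p,p)\big)\ \le\ \Theta^P_{pp}. \tag{A.4}$$

In particular, every $\Theta^P$ is strictly diagonally dominant.

**Proof of Lemma 3.** Define

$$V_p=\{p\}\cup\{v\notin P:\alpha^P(v,p)>1/2\}.$$

These sets are disjoint. If $p\in O$, both sides of the claim vanish. Otherwise put $T=P\cup O$, $P'=P\cup(O\cap V_p)$ and $J=T\setminus P'$.

The matrix $\Theta^{P'}$ is the Schur complement of $\Theta^T$ onto $P'$. The regression coefficients of $X_J$ on $X_{P'}$ are $-(\Theta^T_{JJ})^{-1}\Theta^T_{JP'}$. Hence, by (A.3),

$$\Theta^{P'}_{pp}=\Theta^T_{pp}+\sum_{o\in J}\Theta^T_{po}\,a^{P'}(o,p).$$

Each $o\in J$ lies outside $P\cup V_p$, so $|a^{P'}(o,p)|\le\alpha^P(o,p)\le1/2$. Diagonal dominance of $\Theta^T$ now gives $\Theta^{P'}_{pp}\ge\frac12\Theta^T_{pp}$. Taking reciprocals proves the lemma. ∎

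### A.3 Theorem 4

Let $\operatorname{vol}(A)=\det\Sigma_{AA}\prod_{a\in A}w_a$. In step 2,

$$\operatorname{vol}(A)\,w_s\sigma^2_{s|A}=\operatorname{vol}(P)=\operatorname{vol}(P-p)\,w_p\Delta_p.$$

So each exchange multiplies $\operatorname{vol}(A)$ by more than $1+\varepsilon$. Greedy selection of $k$ vectors attains at least $1/k!$ of the largest possible volume (Çivril and Magdon-Ismail, 2009). Since $\operatorname{vol}$ is a squared volume, there are at most $2\ln(k!)/\ln(1+\varepsilon)$ exchanges.

At termination, $\mathrm{err}_{\max}(A)\le(1+\varepsilon)\min_{p\in P}w_p\Delta_p$. Let $|O|\le k$.

In a walk-summable model, $O$ misses one of the $k+1$ cells, say $V_p$. Lemma 3 gives $\sigma^2_{p|O}\ge\sigma^2_{p|O\cup(P-p)}\ge\Delta_p/2$, which proves the first bound.

For a general covariance, apply (4.1) to $X_P$ with weights $1/\Delta_p$. The inverse of this weighted covariance has unit diagonal, so its eigenvalues are at most $k+1$. Hence $\sum_p\sigma^2_{p|O}/\Delta_p\ge1/(k+1)$. Some $p$ therefore has $\sigma^2_{p|O}\ge\Delta_p/(k+1)^2$. ∎

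### A.4 Theorem 5

Rescale the variables so that all weights are 1, and put $\ell=n-k$. Complete $U$ to an orthogonal matrix $[U\mid Q]$ of eigenvectors. Define

$$M=Q\operatorname{diag}(1/\lambda_{k+1},\dots,1/\lambda_n)\,Q^\top.$$

Then $0\preceq M\preceq\Theta$, and $M$ has rank $\ell$. Write $M_Z$ for its principal submatrix on $Z$, and let $e_j=\sum_{|Z|=j}\det M_Z$. These are the elementary symmetric functions of the eigenvalues of $M$, so

$$e_\ell=\prod_{i>k}\lambda_i^{-1},\qquad e_{\ell-1}/e_\ell=\mathrm{tail}_k.$$

Complementary minors of an orthogonal matrix agree up to sign. So with $Z=V\setminus A$,

$$\Pr[A]=\det(U_A)^2=\det(Q_Z)^2=\det M_Z\,/\,e_\ell.$$

For $v\in Z$ we have $\sigma^2_{v|A}=1/\Theta^{A+v}_{vv}$. Group the pairs $(A,v)$ by the set $P=A+v$, and write $Y=V\setminus P$. This gives

$$\mathbb E\,[\mathrm{err}_{\rm sum}(A)]=\frac1{e_\ell}\sum_{|Y|=\ell-1}\ \sum_{v\in P}\frac{\det M_{Y+v}}{\Theta^P_{vv}}. \tag{A.5}$$

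Fix $Y$. If $\det M_Y=0$, the inner sum vanishes because $M$ is positive semidefinite. Otherwise let $S$ be the Schur complement of $M$ onto $P$. It has three properties:

- $S_{vv}=\det M_{Y+v}/\det M_Y$.
- $S$ is positive semidefinite, of rank $\ell-(\ell-1)=1$.
- $S\preceq\Theta^P$. Indeed, these two quadratic forms arise from $M\preceq\Theta$ by minimizing over the coordinates in $Y$.

The trace of a positive semidefinite matrix of rank one is its largest eigenvalue. Therefore

$$\sum_{v\in P}\frac{S_{vv}}{\Theta^P_{vv}}=\lambda_{\max}\big(D_P^{-1/2}SD_P^{-1/2}\big)\le\lambda_{\max}\big(D_P^{-1/2}\Theta^PD_P^{-1/2}\big)\le\kappa_k.$$

The inner sum in (A.5) is thus at most $\kappa_k\det M_Y$. The expectation is at most $\kappa_ke_{\ell-1}/e_\ell=\kappa_k\,\mathrm{tail}_k$.

The matrix $D_P^{-1/2}\Theta^PD_P^{-1/2}$ is positive definite with trace $k+1$, so $\kappa_k\le k+1$. For a walk-summable model, use the scaling of Appendix A.2. By (A.4), $2D_P-\Theta^P$ is diagonally dominant with positive diagonal, and hence positive semidefinite. So $\kappa_k\le2$. ∎

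The argument applies to any $M$ of rank $\ell$ with $0\preceq M\preceq\Theta$. Drawing $Z$ with probability proportional to $\det M_Z$ gives expected error at most $\kappa_k\operatorname{tr}M^+$, where $M^+$ is the pseudoinverse. Exact eigenvectors are therefore not needed. A rational rank-$\ell$ approximation of $M$, scaled down slightly, loses only a factor $1+\varepsilon$.

### A.5 Theorem 6 and Corollaries 7 and 8

**Theorem 6(a).** Take a set $P$ attaining $\kappa_k$, with weights $w_p=1/\Delta_p$. Each $k$-subset $P-p$ has error 1. The weighted covariance is the inverse of $D_P^{-1/2}\Theta^PD_P^{-1/2}$, so $\mathrm{tail}_k=1/\kappa_k$.

**(b).** Take unit weights and $k$ independent pairs, each with precision $\begin{pmatrix}1&-a\\-a&1\end{pmatrix}$, where $0<a<1$. Then $\mathrm{tail}_k=k/(1+a)$. Every $k$-set leaves $k$ variables unobserved, each with variance at least $1/\Theta_{ss}=1$. Let $a\to1$.

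**(c).** Vertex cover is NP-hard on graphs of maximum degree 3 (Garey and Johnson, 1979). Subdivide every edge twice, which raises the cover number by exactly the number of edges. Let $\Theta=I-\frac37\mathrm{Adj}$, where $\mathrm{Adj}$ is the adjacency matrix of the new graph.

Let $d$ equal 13 on the original vertices and 10 on the new ones. Then $\Theta d>0$, so $\Theta$ is positive definite and the model is attractive. A vertex cover leaves variance at most 1 everywhere. Any other set leaves both ends of some edge unobserved. Each end then has variance at least $1/(1-9/49)=49/40$. ∎

**Corollary 7.** Let $L$ be the Laplacian. Apply (4.1) and Theorem 5 to the attractive precision $L+\varepsilon I$, and let $\varepsilon\to0$. For nonempty $A$ and $s\in Z=V\setminus A$, the variance $\sigma^2_{s|A}$ tends to $(L_{ZZ}^{-1})_{ss}=R_{\rm eff}(s,A)$. ∎

**Corollary 8.** By Theorem 5 and (4.1), for every $w>0$ some $k$-set $A$ satisfies

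$$\sum_sw_s\big(\sigma^2_{s|A}-2\operatorname{Var}(X_s\mid Y)\big)\le0.$$

By continuity this holds for all $w\ge0$. The minimax theorem gives the required distribution. ∎

### A.6 Theorem 9

We keep the scaling of Appendix A.2. Fix a nonempty set $P$ with cells $V_p$. For $M\subseteq V_p$, put

$$\rho_p(M)=\sigma^2_{p|M\cup(P-p)}\le\Delta_p.$$

**Lemma 10** *For each $p\in P$ one can compute in polynomial time a list of subsets of $V_p$, called* options, *with the following property. For every $O\subseteq V$, some option $M$ has $g(M)\le g(O\cap V_p)$ and $\rho_p(M)\le8\sigma^2_{p|O\cup(P-p)}$.*

**Proof.** The option $\{p\}$ handles the case $p\in O$.

For $M\subseteq V_p-p$, let $\pi^\pm(M)$ be the probability that the walk from $p$ returns to $p$ before visiting $M\cup(P-p)$, with sign $\pm$ at its first return. Put $f(M)=\Theta_{pp}(1-\pi^+(M))$. By (A.3), $1/\rho_p=\Theta_{pp}(1-\pi^++\pi^-)$. Since $0\le\pi^-\le1-\pi^+$,

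$$f\le1/\rho_p\le2f.$$

Each trajectory contributes to $1-\pi^+(M)$ either a constant or the indicator that $M$ meets a fixed set. So $f$ is monotone and submodular. It is computable, because $2\pi^+(M)=\alpha^{P\cup M}(p,p)+a^{P\cup M}(p,p)$.

For any integer budget $b\ge0$, the algorithm of Sviridenko (2004) finds in polynomial time a set $M_b$ with $g(M_b)\le b$ and

$$f(M_b)\ge(1-1/e)\max_{g(M)\le b}f(M).$$

Consider the levels $y=f(\emptyset)(5/4)^j\le f(V_p-p)$, for $j\ge0$. There are polynomially many, since $f(\emptyset)$ is positive and has polynomial bit length. Call $b$ successful for $y$ if $f(M_b)\ge(1-1/e)y$. The budget $g(V_p)$ is successful. By bisection, find a successful $b$ such that $b=0$ or $b-1$ is unsuccessful, and list $M_b$.

Given $O$ with $p\notin O$, take the largest level $y\le f(O\cap V_p)$. Every budget of at least $g(O\cap V_p)$ is successful, so the listed $M_b$ costs at most $g(O\cap V_p)$. Also

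$$f(M_b)\ge\tfrac45(1-1/e)f(O\cap V_p)\ge\tfrac12f(O\cap V_p).$$

Hence $\rho_p(M_b)\le4\rho_p(O\cap V_p)$, and Lemma 3 completes the proof. ∎

Write $\mathbb E[X_s\mid X_P]=\sum_ph_p(s)X_p$. Assign each $s\in V$ to a point $p(s)\in P$ that maximizes $h_p(s)^2\Delta_p$, and put $\eta_s=h_{p(s)}(s)^2$.

Modulo the span of $X_{P-p}$, the variable $h_p(s)X_p$ differs from $X_s$ by a residual of norm $\sigma_{s|P}$. So for $p=p(s)$ and every $O$, the triangle inequality gives

$$\eta_s\,\sigma^2_{p|O\cup(P-p)}\le(\sigma_{s|O}+\sigma_{s|P})^2. \tag{A.6}$$

The value $\rho_p$ presumes that the other points of $P$ are known exactly. The next lemma removes this presumption.

**Lemma 11** *One can partition $P$ in polynomial time into four classes with the following property. Let $Z$ be one class. Choose sets $M_p\subseteq V_p$ such that $\rho_p:=\rho_p(M_p)\le\Delta_p/3$ for all $p\notin Z$. Then $A=\bigcup_pM_p$ satisfies*

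$$\sigma^2_{s|A}\le10\,\sigma^2_{s|P}+5\,\eta_s\rho_{p(s)}\quad\text{for all }s.$$

**Proof.** Order $P$. Going forward, give each $p$ one of two colors, so that at most half of its $b$-weight to earlier points goes to its own color. Going backward, assign a second color in the same way with respect to later points. The classes are the four color pairs. By (A.4), each $p$ has total $b$-weight at most $1/\Delta_p$ to the other points, and at most $1/(2\Delta_p)$ within its class.

The precision $K$ of $X_{P\setminus A}$ given $X_A$ is a principal submatrix of $\Theta^{P\cup A}$. So $K_{pp}\ge1/\rho_p$, and $|K_{pq}|\le b_{pq}$ for $p\ne q$.

In $x^\top Kx$, bound $2|x_px_q|$ by $\frac12x_p^2+2x_q^2$ when $p\in Z$ and $q\notin Z$. Bound it by $x_p^2+x_q^2$ when both points or neither lie in $Z$. The coefficient subtracted from $x_p^2$ is then at most $3/(4\Delta_p)$ for $p\in Z$, and at most $2/\Delta_p$ for $p\notin Z$. In both cases this is at most $3/(4\rho_p)$. Hence $\operatorname{Cov}(X_P\mid X_A)\preceq4\operatorname{diag}(\rho)$, and

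$$\sigma^2_{s|A}\le\Big(\sigma_{s|P}+2\big(\textstyle\sum_ph_p(s)^2\rho_p\big)^{1/2}\Big)^2\le5\sigma^2_{s|P}+5\sum_ph_p(s)^2\rho_p.$$

Since $\rho_p\le\Delta_p$, it remains to prove that

$$\sum_{p\ne p(s)}h_p(s)^2\Delta_p\le\sigma^2_{s|P}.$$

This is trivial for $s\in P$. For $s\notin P$, we have $\sigma^2_{s|P-p}=\sigma^2_{s|P}+h_p(s)^2\Delta_p$. With $T=P+s$, the squared partial correlation of $X_s$ and $X_p$ given $X_{P-p}$ is therefore

$$u_p:=\frac{h_p(s)^2\Delta_p}{\sigma^2_{s|P}+h_p(s)^2\Delta_p}=\frac{(\Theta^T_{sp})^2}{\Theta^T_{ss}\Theta^T_{pp}}\le\frac{|\Theta^T_{sp}|}{\Theta^T_{ss}}.$$

By (A.4), $\sum_pu_p\le1$. The largest term is $u_{p(s)}$, so

$$\sum_{p\ne p(s)}\frac{h_p(s)^2\Delta_p}{\sigma^2_{s|P}}=\sum_{p\ne p(s)}\frac{u_p}{1-u_p}\le\frac{\sum_{p\ne p(s)}u_p}{1-u_{p(s)}}\le1.\qquad∎$$

**Proof of Theorem 9.** Let $r^*_s=\sigma^2_{s|O}$, which is unknown to the algorithm. Put

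$$\delta=\tfrac14\min\Big\{\min_sc_s,\ \frac W{1+\sum_sw_s}\Big\}.$$

Every point $r$ of the box $\mathcal B=\prod_s[r^*_s+\delta,\ r^*_s+2\delta]$ satisfies

$$\delta\le r_s\le\tfrac32c_s\ \text{ for all }s,\qquad\sum_sw_sr_s\le\tfrac32W. \tag{A.7}$$

We give a polynomial-time procedure that takes a rational vector $r$ and either returns the required set $A$ or separates $r$ from $\mathcal B$ by a hyperplane. The box has volume $\delta^n$ and lies in a known ball. So the ellipsoid method (Grötschel et al., 1988) can receive only polynomially many such hyperplanes before the procedure returns a set.

If $r$ violates (A.7), the violated inequality separates. Assume now that (A.7) holds.

*Step 1: choose $P$.* Start from $P=\emptyset$. Add, delete or swap one element as long as this multiplies $\det\Sigma_{PP}/\prod_{p\in P}(120r_p)$ by more than $5/4$. This quantity starts at 1 and is at most exponential in the input size, so there are polynomially many moves. At the end, deletion, addition and swapping give, respectively,

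$$\Delta_p\ge96r_p,\qquad\sigma^2_{s|P}\le150r_s,\qquad h_p(s)^2r_p\le\tfrac54r_s. \tag{A.8}$$

The last bound uses $\sigma^2_{s|P-p}\ge h_p(s)^2\Delta_p$. By (A.7),

$$\sigma^2_{s|P}\le225c_s,\qquad\sum_sw_s\sigma^2_{s|P}\le225W. \tag{A.9}$$

If $P=\emptyset$, return $A=\emptyset$.

*Step 2: prune the options.* Compute the lists of Lemma 10, and put $W_p=\sum_{s:p(s)=p}w_s\eta_s$. Keep an option $M$ of $p$ only if

$$W_p\rho_p(M)\le2048W\quad\text{and}\quad\eta_s\rho_p(M)\le2048c_s\ \text{ whenever }p(s)=p. \tag{A.10}$$

The option that Lemma 10 associates with $O$ is kept. Indeed, (A.6) gives $\eta_s\rho_p(M)\le8(\sigma_{s|O}+\sigma_{s|P})^2$ for this option. Both conditions then follow from (A.9) and $8(1+15)^2=2048$, using Minkowski's inequality for the weighted sum.

*Step 3: solve a linear program.* Look for a probability distribution $x_p$ on the remaining options of each $p$, such that

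$$\sum_Mx_{p,M}\,\rho_p(M)\le8r_p\ \text{ for all }p,\qquad\sum_{p,M}x_{p,M}\,g(M)\le B. \tag{A.11}$$

Keep the lists fixed, and replace $r$ in (A.11) by any $r'\ge r^*$. The options associated with $O$ then form a solution, because the cells are disjoint. So if (A.11) is infeasible, Farkas' lemma gives a hyperplane separating $r$ from $\mathcal B$.

*Step 4: round.* Otherwise, call an option of $p$ *safe* if $\rho_p(M)\le32r_p$. By (A.8), a safe option has $\rho_p(M)\le\Delta_p/3$. By Markov's inequality, $x_p$ puts mass at most $1/4$ on unsafe options. Let $S_p$ be the cheapest safe option.

For each class $Z$ of Lemma 11, define new distributions. For $p\in Z$, multiply the masses of the unsafe options by 4 and put the rest on $S_p$. For $p\notin Z$, put all mass on $S_p$.

The average of these four solutions has the same unsafe masses as $x$, with all other mass on the sets $S_p$. Its cost is therefore at most $B$. Fix a class $Z$ whose solution costs at most $B$. In that solution the mean of $\rho_p$ is at most $64r_p$. By (A.7) and (A.8), the mean of $\sum_pW_p\rho_p$ is at most

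$$64\sum_sw_s\eta_sr_{p(s)}\le64\cdot\tfrac54\cdot\tfrac32\,W=120W.$$

Now minimize this mean over all distributions that have total cost at most $B$ and use unsafe options only in $Z$. Apart from nonnegativity, this linear program has $|P|+1$ constraints. At an optimal vertex, at most one $p$ is therefore split, and only between two options. Give that $p$ the cheaper one.

We obtain one option $M_p$ for each $p$, with total cost at most $B$. By (A.10),

$$\sum_pW_p\rho_p(M_p)\le(120+2048)W.$$

Return $A=\bigcup_pM_p$. Lemma 11, together with (A.9) and (A.10), gives

$$\sigma^2_{s|A}\le(2250+5\cdot2048)\,c_s,\qquad\sum_sw_s\sigma^2_{s|A}\le(2250+5\cdot2168)\,W.$$

Both constants are below $14{,}000$. ∎
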